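# An Elementary Proof of the He–Shi Theorems for Spline M-Estimators in a Partly Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the model $Y_i=X_i^\top\beta_0+g_0(T_i)+e_i$, with $T_i\in[0,1]^q$ and i.i.d. errors independent of the covariates, fitted by tensor-product splines under a convex loss. Let $g_0$ and $E(X\mid T)$ have smoothness $r$, and take on the order of $n^{1/(2r+q)}$ nonrandom quasi-uniform knots per axis. Under moment and regularity conditions on the design and the score, He and Shi (1996) obtained the optimal rate for $g_0$ when $r>q/2$. They obtained root-$n$ normality for the estimate of $\beta_0$ when $r>3q/2$, or when $r>q$ and the score is Lipschitz. We prove both theorems from a subset of their conditions, with one misprinted exponent corrected. The proof uses no uniform linearization, covering argument, symmetrization or exponential inequality. It rests on the Cauchy–Schwarz inequality and on the fact that a fitted value is monotone in its own response. For regression quantiles with $E(|X|\mid T)$ bounded, the same argument gives normality as soon as $r>q/2$.

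*AMS subject classifications:* 62G08, 62G20.

*Key words and phrases:* M-estimator, monotonicity, partly linear model, regression quantile, stability, tensor-product spline.

## 1. INTRODUCTION

A regression study often has a few coefficients of direct interest, together with other variables whose effect has no known form. The partly linear model

$$Y_i=X_i^\top\beta_0+g_0(T_i)+e_i,\qquad 1\le i\le n,\tag{1.1}$$

is designed for this situation. Here the triples $(T_i,X_i,e_i)$ are independent copies of $(T,X,e)$, with $T\in[0,1]^q$, $X\in R^p$, and $e$ independent of $(T,X)$.

Rice (1986) observed that smoothing $g_0$ can seriously bias the estimate of $\beta_0$. Speckman (1988) and Chen (1988) gave least squares procedures that estimate both components at their best rates. He and Shi (1996) reached the same conclusion for regression splines under a general convex loss, including the quantile loss of Koenker and Bassett (1978).

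Outside least squares, the obstacle is that a possibly discontinuous score is evaluated at fitted values which depend on the errors. The usual remedy is an approximation that holds uniformly over a ball of growing dimension. He and Shi use one such approximation for the rate and a sharper one for normality, referring for both to the arguments of He and Shi (1994). Uniform approximations also underlie He and Shao (2000), He, Zhu and Fung (2002), Chao, Volgushev and Cheng (2017), and Belloni *et al.* (2019). The shortest route we know through standard tools uses symmetrization and contraction for the rate (Ledoux and Talagrand, 1991). It then uses entropy bounds and chaining for normality (van der Vaart and Wellner, 1996).

In the present paper we avoid uniform approximation. The $i$th fitted value is a nondecreasing function of $e_i$, so its dependence on $e_i$ can be measured by a covariance. The sum of these covariances is linear in the fitted parameter, and the Cauchy–Schwarz inequality bounds it. This allows us to integrate out one error at a time with the fitted value frozen. Beyond elementary probability and the i.i.d. central limit theorem, we quote only the classical approximation bound for splines.

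Several ingredients have a history. The exchange argument for monotonicity is standard in comparative statics (Topkis, 1978). Gibbs, Cherian and Candès (2025a, b) use related monotonicity and sign properties of the quantile regression dual to study coverage. Covariances between fitted values and responses are the basis of the covariance penalties in Efron (2004). Obtaining stability from a quadratic penalty by adding two optimality inequalities is the method of Bousquet and Elisseeff (2002). Leave-one-out analysis of M-estimators was developed by El Karoui *et al.* (2013) and, for smooth strongly convex losses, by Lei, Bickel and El Karoui (2018). Our contribution is to derive stability from monotonicity alone, and to reduce normality to an auxiliary problem in which a single scalar is penalized.

Section 2 defines the estimator and Section 3 states the two theorems. Section 4 discusses the smoothness requirements and relaxes them for regression quantiles. All proofs are in the Appendix.

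## 2. THE SPLINE M-ESTIMATOR

Write $r=k+\gamma$, where $k\ge0$ is an integer and $0<\gamma\le1$. Let $C_r$ consist of the $k$ times continuously differentiable functions on $[0,1]^q$ whose $k$th order derivatives are Hölder continuous with exponent $\gamma$.

Divide each axis into nonrandom intervals whose lengths lie between two fixed positive multiples of $1/M_n$, where

$$M_n\asymp n^{1/(2r+q)}.$$

The products of these intervals are called cells. Let $\mathcal G_n$ be the span of the associated tensor-product B-splines of a fixed integer order $\ell\ge r$. The estimate $(\hat\beta,\hat g_n)$ is any measurable minimizer of

$$\sum_{i=1}^n\rho\big(Y_i-X_i^\top\beta-g(T_i)\big),\qquad \beta\in R^p,\ g\in\mathcal G_n.\tag{2.1}$$

Uniqueness is not assumed.

We need two deterministic facts. First, for each $g\in C_r$ there is a constant $C$ such that

$$\min_{g_*\in\mathcal G_n}\ \sup_t|g(t)-g_*(t)|\le CM_n^{-r};\tag{2.2}$$

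see Schumaker (1981, Chapter 12). Second, let $Q$ be a polynomial of degree less than $\ell$ in each variable, let $J$ be a cell, and let $\partial^u$ be a partial derivative of total order $m$. Then

$$\sup_J|\partial^uQ|\le CM_n^{m+q/2}\Big(\int_JQ^2\Big)^{1/2}.\tag{2.3}$$

This follows by rescaling $J$ to the unit cube, since all norms on a finite-dimensional space are equivalent.

## 3. THE ASYMPTOTIC RESULTS

We begin with the regression function and the design. Put $\zeta(t)=E(X\mid T=t)$.

CONDITION 1. $g_0\in C_r$.

CONDITION 2. $T$ has a density lying between two positive constants on $[0,1]^q$.

CONDITION 3. $E|X|^3<\infty$, the components of $\zeta$ belong to $C_r$, and $\Sigma=\mathrm{Var}(X-\zeta(T))$ is nonsingular.

Next let $\rho$ be convex with derivative $\Psi$. At a corner of $\rho$, any value between the one-sided derivatives may be used.

CONDITION 4. $E\Psi(e)=0$, $E\Psi^2(e)<\infty$, and there is $b>0$ such that

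$$E\Psi(e+x)=bx+o(x),\qquad x\to0.\tag{3.1}$$

CONDITION 5. There are $b_1,b_2>0$ such that $|\Psi(v+x)-\Psi(v)|\le b_1$ for all real $v$ and all $|x|\le b_2$.

For normality, (3.1) is strengthened to

$$E\Psi(e+x)=bx+O(x^2),\qquad x\to0.\tag{3.2}$$

Write $\|g\|^2=Eg^2(T)$. Derivatives of splines are taken cell by cell.

THEOREM 3.1. *Let Conditions 1–5 hold and let $r>q/2$. Then (2.1) has a minimizer with probability tending to one, and every choice of minimizer satisfies*

$$|\hat\beta-\beta_0|^2+\frac1n\sum_{i=1}^n\big(\hat g_n(T_i)-g_0(T_i)\big)^2=O_p\big(n^{-2r/(2r+q)}\big).\tag{3.3}$$

*For every partial derivative of total order $0\le m<r$,*

$$\|\partial^u\hat g_n-\partial^ug_0\|=O_p\big(n^{-(r-m)/(2r+q)}\big).\tag{3.4}$$

THEOREM 3.2. *Let Conditions 1–5 and (3.2) hold. If $r>3q/2$, or if $r>q$ and $\Psi$ is Lipschitz, then*

$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,\sigma^2\Sigma^{-1}),\qquad\sigma^2=E\Psi^2(e)/b^2.\tag{3.5}$$

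For $q=2$ these are Theorems 3.1 and 3.2 of He and Shi (1996). For other $q$ they are the extensions stated in that paper. We do not need its assumption $EX=0$, its variance bound $\Sigma_0$, its mean square condition on the increments of $\Psi$, or its Condition 6 on the error density.

*Remark.* He and Shi print the exponent in (3.4) with $2r-m$ in place of $r-m$. This is a misprint, since they identify the rate as the optimal one of Stone (1982), which is the rate given above. The printed version is false, as it would make $\|\hat g_n-g_0\|=o_p(n^{-1/2})$. To see this, take least squares with standard normal errors, $g_0=0$ and $EX=0$. The residuals sum to zero, so $n^{-1}\sum\hat g_n(T_i)=n^{-1}\sum e_i+o_p(n^{-1/2})$. The left side is $O_p(\|\hat g_n\|)$ by (A.1) below, so $\|\hat g_n\|$ is not $o_p(n^{-1/2})$.

## 4. SMOOTHNESS REQUIREMENTS AND REGRESSION QUANTILES

Let $K=\dim\mathcal G_n\asymp n^{q/(2r+q)}$ and $\eta=K/\sqrt n$. Apart from observations with large $X_i$, the fitted values that we consider are within $O(\eta)$ of their targets. Theorem 3.1 needs only $\eta\to0$, which is the condition $r>q/2$.

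Over a distance $O(\eta)$ the score changes by $O(\omega)$, where $\omega=\eta$ if $\Psi$ is Lipschitz and $\omega=1$ otherwise. Both cases of Theorem 3.2 amount to the single requirement

$$K\eta\omega\to0.\tag{4.1}$$

Indeed, $K\eta\omega$ equals $K^3/n$ for a Lipschitz score and $K^2/\sqrt n$ otherwise.

A regression quantile does not change when a response is moved without crossing the fit (Koenker and Bassett, 1978). In our proof this property makes (4.1) unnecessary.

THEOREM 4.1. *Let $\rho(x)=|x|+(2\tau-1)x$ with $0<\tau<1$. Suppose that the error distribution function $F$ has a Lipschitz derivative near zero, with $F(0)=\tau$ and $F'(0)>0$. If Conditions 1–3 hold, $E(|X|\mid T)$ is bounded and $r>q/2$, then (3.5) holds with $\sigma^2=\tau(1-\tau)/F'(0)^2$.*

For bivariate regression quantiles this replaces $r>3$ by $r>1$. The result is a by-product and is not used for the two main theorems.

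## APPENDIX: PROOFS

Dividing $\rho$ by $b$, we may assume that $b=1$. Put $\delta=(K/n)^{1/2}\asymp M_n^{-r}$, so that $\eta=\sqrt K\delta=\sqrt n\delta^2\to0$. The letter $C$ denotes constants independent of $n$. Matrices carry the Frobenius norm, and the variance of a vector or matrix is the sum of the variances of its entries.

By (2.2), there are a spline $g_*$ and a vector of splines $\zeta_*$ uniformly within $C\delta$ of $g_0$ and $\zeta$. Let $\pi$ be a basis of $\mathcal G_n$ that is orthonormal for $\|\cdot\|$. Condition 2 and (2.3) give $|\pi(t)|\le C\sqrt K$. Define

$$U_i=X_i-\zeta_*(T_i),\qquad z_i=\begin{pmatrix}U_i\\ \pi(T_i)\end{pmatrix},\qquad R_i=(g_*-g_0)(T_i),\qquad h_i(\theta)=z_i^\top\theta+R_i.$$

Represent $(\beta,g)$ by $\theta=(\beta-\beta_0,a)$, where $g=g_*+\pi^\top a-\zeta_*^\top(\beta-\beta_0)$. Then the estimate $\hat\theta=(\hat\beta-\beta_0,\hat a)$ minimizes $\sum\rho(e_i-h_i(\theta))$.

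Let $I=\{i:|U_i|\le\sqrt K\}$. Thus $|z_i|\le C\sqrt K$ for $i\in I$, and $|z_i|\le C|U_i|$ for $i\notin I$.

LEMMA A.1. *Under Conditions 1–3 with $r>q/2$,*

$$\frac1n\sum U_iU_i^\top=\Sigma+o_p(1),\qquad\frac1n\sum U_i\pi(T_i)^\top=O_p(\delta),\qquad\frac1n\sum U_iR_i=O_p(\delta^2).$$

*Moreover, there are constants $C$ and $\epsilon_n\to0$ such that, with probability tending to one,*

$$\frac{n|\theta|^2}{C}\le\sum_{i\in I}(z_i^\top\theta)^2\le\sum_{i=1}^n(z_i^\top\theta)^2\le Cn|\theta|^2\ \text{ for all }\theta,\qquad\sum_{i\notin I}|U_i|^2\le\frac{\epsilon_nn}{\sqrt K}.\tag{A.1}$$

*Proof.* The vector $U_i$ differs from $X_i-\zeta(T_i)$ by $E(U_i\mid T_i)=O(\delta)$, so the first assertion is the law of large numbers. The second average has mean $O(\delta)$ by Bessel's inequality, and variance $O(K/n)$. The third has mean $O(\delta^2)$ and variance $O(\delta^2/n)$.

The matrix $n^{-1}\sum\pi(T_i)\pi(T_i)^\top$ has mean $\mathrm{Id}$ and variance $O(K^2/n)$. Hence $n^{-1}\sum z_iz_i^\top=\mathrm{diag}(\Sigma,\mathrm{Id})+o_p(1)$. Since $|U_1|\le|X_1|+C$,

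$$E\,\frac{\sqrt K}{n}\sum_{i\notin I}|U_i|^2\le E|U_1|^31\{|U_1|>\sqrt K\}\to0.$$

This gives the last part of (A.1). It also shows that omitting the indices outside $I$ changes $n^{-1}\sum z_iz_i^\top$ by $o_p(1)$. ∎

Call the design $\{(T_i,X_i)\}$ *good* if (A.1) holds. Unless stated otherwise, expectations and probabilities below are conditional on a good design. All bounds are uniform over such designs.

Fix $L\ge1$ and take $n$ large. For $|\theta|\le2L\delta$,

$$\sum h_i(\theta)^2\le CL^2K,\qquad|h_i(\theta)|\le\begin{cases}CL\eta,&i\in I,\\ CL\delta|U_i|,&i\notin I.\end{cases}\tag{A.2}$$

Suppose that $\varphi_1,\dots,\varphi_n$ are independent with mean zero, and that $\theta$ is any random vector with $|\theta|\le2L\delta$. The Cauchy–Schwarz inequality gives

$$E\sum\varphi_ih_i(\theta)\le2L\delta\,E\Big|\sum\varphi_iz_i\Big|\le2L\delta\Big(\sum|z_i|^2E\varphi_i^2\Big)^{1/2}.\tag{A.3}$$

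If the variances are bounded, the right side is at most $CLK$, because $\sum|z_i|^2\le CnK$ by (A.1).

Both theorems use the following auxiliary problem. Fix $c\in R^p$ with $|c|\le1$ and put $w_i=c^\top U_i/\sqrt n$. Let $\Theta$ be a nonempty closed convex subset of $\{|\theta|\le L\delta\}$ that depends only on the design. Let $(\tilde\theta,\tilde s)$ minimize

$$\Phi(\theta,s)=\sum\rho\big(e_i-h_i(\theta)+sw_i\big)+s^2/2,\qquad\theta\in\Theta,\ 0\le s\le1.\tag{A.4}$$

Break ties by taking the largest $|\theta|$ and then the lexicographically first point. The fitted values are

$$f_i=h_i(\tilde\theta)-\tilde sw_i=h_i\big(\tilde\theta-\tilde s(c,0)/\sqrt n\big),$$

so (A.2) and (A.3) apply to them.

Write $e_i=F^{-1}(V_i)$, where $F^{-1}$ is the quantile function of $e$ and the $V_i$ are independent and uniform on $(0,1)$. Let $E_i$ denote integration over $V_i$ alone. A superscript $(i)$ marks a quantity recomputed with $V_i$ set to $1/2$. Such a quantity is independent of $V_i$.

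LEMMA A.2. *With the other errors held fixed, $f_i$ is nondecreasing in $e_i$. Under the assumptions of Theorem 3.1,*

$$\sum_{i\in I}E\big\{|f_i-f_i^{(i)}|+(\tilde s-\tilde s^{(i)})^2\big\}\le CLK.\tag{A.5}$$

*Proof.* Use primes for the problem in which $e_i$ is replaced by $e_i'$. By convexity and the quadratic penalty, each of

$$\Phi(\tilde\theta',\tilde s')-\Phi(\tilde\theta,\tilde s)\qquad\text{and}\qquad\Phi'(\tilde\theta,\tilde s)-\Phi'(\tilde\theta',\tilde s')$$

is at least $(\tilde s-\tilde s')^2/2$. In their sum only the $i$th loss terms survive, so

$$(\tilde s-\tilde s')^2\le\int_{f_i'}^{f_i}\{\Psi(e_i-x)-\Psi(e_i'-x)\}\,dx.\tag{A.6}$$

Suppose that $e_i>e_i'$ and $f_i<f_i'$. Then the integral is nonpositive, and both differences vanish. Each of the two points therefore solves both problems, and the tie-breaking rule makes them equal. This contradiction proves monotonicity.

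Now take $e_i'=F^{-1}(1/2)$ and $i\in I$. By (A.2) and Condition 5, the integrand in (A.6) is within a constant of $\Psi(e_i)$. By monotonicity, $|f_i-f_i^{(i)}|=\mathrm{sgn}(V_i-\frac12)(f_i-f_i^{(i)})$. Hence

$$|f_i-f_i^{(i)}|+(\tilde s-\tilde s^{(i)})^2\le\varphi_i(f_i-f_i^{(i)}),\qquad\varphi_i=\Psi(e_i)+C\,\mathrm{sgn}(V_i-\tfrac12).$$

Since $E\varphi_if_i^{(i)}=0$, the bound follows from (A.3) with $\varphi_i=0$ outside $I$. ∎

*Proof of Theorem 3.1.* Take $c=0$ and $\Theta=\{|\theta|\le L\delta\}$, so that $\tilde s=0$. Put

$$B(v,x)=\rho(v-x)-\rho(v)+x\Psi(v)=\int_0^x\{\Psi(v)-\Psi(v-y)\}\,dy\ge0.$$

For $x$ in a fixed neighborhood of zero, Condition 5 makes $B(v,\cdot)$ Lipschitz with constant $b_1$, and (3.1) gives $x^2/4\le EB(e,x)\le x^2$. From $\Phi(\tilde\theta,0)\le\Phi(0,0)$ and (A.3),

$$\sum EB(e_i,f_i)\le\sum R_i^2+E\sum\Psi(e_i)f_i\le CLK.$$

For $i\in I$, both $f_i$ and $f_i^{(i)}$ are uniformly small, and the latter is independent of $e_i$. Replacing $f_i$ by $f_i^{(i)}$ and back again gives

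$$Ef_i^2\le4EB(e_i,f_i^{(i)})+E|f_i-f_i^{(i)}|\le4EB(e_i,f_i)+CE|f_i-f_i^{(i)}|.$$

Summing and using (A.5), we obtain $\sum_IEf_i^2\le CLK$. By (A.1), it follows that $E|\tilde\theta|^2\le CL\delta^2$. Hence $P(|\tilde\theta|=L\delta)\le C/L$, with $C$ independent of $L$.

If $|\tilde\theta|<L\delta$, then $\tilde\theta$ is an unconstrained minimizer by convexity. By the tie-breaking rule, the convex set of all such minimizers misses the sphere $|\theta|=L\delta$, so it lies inside that sphere. Since $L$ is arbitrary, this proves existence and, unconditionally, $|\hat\theta|=O_p(\delta)$.

In the identity $\hat g_n-g_0=\pi^\top\hat a-\zeta_*^\top(\hat\beta-\beta_0)+(g_*-g_0)$, the last two terms are uniformly $O_p(\delta)$. Thus (A.1) gives (3.3), and orthonormality gives $\|\hat g_n-g_0\|=O_p(\delta)$.

Finally, let $\bar g$ equal, on each cell, the Taylor polynomial of $g_0$ of degree $k$ at the center of the cell. Then $|\partial^u(\bar g-g_0)|\le CM_n^{m-r}$ for $0\le m<r$. Applying (2.3) to $\hat g_n-\bar g$ on each cell gives

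$$\|\partial^u(\hat g_n-g_0)\|\le CM_n^m\|\hat g_n-\bar g\|+CM_n^{m-r}=O_p(M_n^{m-r}),$$

which is (3.4). ∎

For normality, fix a real $y$, and take $c$ small enough that $\sum w_i^2\le1$ on good designs. Constants may now depend on $L$. In (A.4) take

$$\Theta=\Big\{\theta:\ |\theta|\le L\delta,\ \sum w_ih_i(\theta)\ge y\Big\}.$$

The variable $s$ lets the fit move against the last constraint at a quadratic cost, and it will be zero whenever $\hat\theta\in\Theta$. The next lemma says that $\tilde s$ is positive, with high probability, when the score

$$S=\sum w_i\Psi(e_i)$$

falls short of $y$. Put $D=\big(\min\{1,y-S\}-2\tilde s\big)_+$, so that $0\le D\le1$.

LEMMA A.3. *Under the assumptions of Theorem 3.2, $ED^2\to0$ uniformly over the good designs for which $\Theta$ is nonempty.*

*Proof.* Let $\Psi_i$ be the right derivative of $\rho$ if $w_i\ge0$, and the left derivative otherwise. By monotone limits, $\Psi_i$ also satisfies (3.2). Put

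$$\xi_i=\Psi_i(e_i-f_i)-\Psi(e_i)+f_i.$$

If $D>0$, then $\tilde s<1$, so the right derivative of $\Phi$ in $s$ is nonnegative at the minimizer. That is, $\sum w_i\Psi_i(e_i-f_i)\ge-\tilde s$. The constraint gives $\sum w_if_i\ge y-\tilde s$. Hence $\sum w_i\xi_i\ge y-S-2\tilde s\ge D$. It follows that $D^2\le D\sum w_i\xi_i$ in all cases. Since $D^{(i)}\in[0,1]$ does not depend on $V_i$,

$$ED^2\le\sum_{i\notin I}|w_i|E|\xi_i|+\sum_{i\in I}|w_i|E\big|(D-D^{(i)})\xi_i\big|+\sum_{i\in I}|w_i|E|E_i\xi_i|.\tag{A.7}$$

*The first sum.* Condition 5 gives $|\Psi(v+x)-\Psi(v)|\le C(1+|x|)$. Together with (3.1), this implies $|E\Psi(e+x)|\le C|x|$ for all $x$. Thus, if $|f_i|\le H$ for some $H>0$ not depending on $V_i$,

$$|\xi_i|\le\Psi(e_i+2H)-\Psi(e_i-2H)+H,\qquad E_i|\xi_i|\le CH.\tag{A.8}$$

By (A.2) and (A.1), the first sum is at most $C\delta n^{-1/2}\sum_{i\notin I}|U_i|^2\le C\epsilon_n$.

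*The second sum.* For $i\in I$, (A.8) with $H=C\eta$ gives $|\xi_i|\le C\omega$ and $E\xi_i^2\le C\eta\omega$. Also,

$$|D-D^{(i)}|\le|w_i|\,\big|\Psi(e_i)-\Psi(F^{-1}(\tfrac12))\big|+2|\tilde s-\tilde s^{(i)}|,\tag{A.9}$$

so (A.5) gives $\sum_IE(D-D^{(i)})^2\le CK$. By Cauchy–Schwarz, the second sum is at most $C(K\eta\omega)^{1/2}$.

*The third sum.* Let $0<\alpha\le1/4$ and $i\in I$. Let $f_i^-$ and $f_i^+$ be the values of $f_i$ when $V_i$ is set to $\alpha$ and to $1-\alpha$. Put

$$\Delta_i=f_i^+-f_i^-,\qquad H_i=\max\{|f_i^-|,|f_i^+|\},\qquad\chi_i=1\{V_i>1-\alpha\}-1\{V_i<\alpha\}.$$

Monotonicity gives $E_i\chi_if_i\ge\alpha\Delta_i\ge0$. Apply (A.3) with $\varphi_i=|w_i|\chi_i$ on $I$ and zero elsewhere. This yields

$$\sum_{i\in I}|w_i|E\Delta_i\le C\alpha^{-1}\delta(K\alpha)^{1/2}=C\eta/\sqrt\alpha.\tag{A.10}$$

When $\chi_i=0$ we have $f_i^-\le f_i\le f_i^+$, and therefore

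$$\Psi_i(e_i-f_i^+)-\Psi(e_i)+f_i^-\ \le\ \xi_i\ \le\ \Psi_i(e_i-f_i^-)-\Psi(e_i)+f_i^+.$$

The event $\chi_i\ne0$ has probability $2\alpha$, and on it all three expressions are still $O(\omega)$. Since $f_i^\pm$ do not depend on $V_i$, integration and (3.2) give

$$|E_i\xi_i|\le\Delta_i+CH_i^2+C\alpha\omega.\tag{A.11}$$

The inequality $H_i\le\Delta_i+|f_i|$ holds when $\chi_i=0$, an event of probability at least $1/2$. Hence $H_i\le\Delta_i+2E_i|f_i|$, and $H_i^2\le C\eta(\Delta_i+E_i|f_i|)$. We also have $\sum|w_if_i|\le C\sqrt K$ by (A.2), and $\sum|w_i|\le\sqrt n$. The third sum is therefore at most $C(\eta/\sqrt\alpha+\eta\sqrt K+\alpha\omega\sqrt n)$, with $C$ independent of $\alpha$.

Take $\alpha=A^2\eta^2$ for a fixed $A>0$. Since $\eta\le\omega$ and $\eta\sqrt n=K$, the three bounds combine to give

$$ED^2\le C\big\{\epsilon_n+(K\eta\omega)^{1/2}+A^{-1}+A^2K\eta\omega\big\}.$$

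Let $n\to\infty$, using (4.1), and then let $A\to\infty$. ∎

*Proof of Theorem 3.2.* Put $Z_n=\sum w_ih_i(\hat\theta)$. If $|\hat\theta|\le L\delta$ and $Z_n\ge y$, then $\hat\theta\in\Theta$. In that case $(\hat\theta,0)$ minimizes both the loss and the penalty in (A.4). Hence $\tilde s=0$ and $D=(\min\{1,y-S\})_+$. For $0<\kappa<1$, Lemma A.3 and Markov's inequality now give

$$P\big(|\hat\theta|\le L\delta,\ Z_n\ge y,\ S\le y-\kappa\big)\to0.\tag{A.12}$$

This also holds unconditionally, and the rest of the argument is unconditional.

Replacing $U_i$ by $X_i-\zeta(T_i)$ changes $S$ by a centered term of variance $O(\delta^2)$. By the central limit theorem, $S$ converges in distribution to $Z\sim N(0,\sigma^2c^\top\Sigma c)$. Using $|\hat\theta|=O_p(\delta)$, let $L\to\infty$ and $\kappa\to0$ in (A.12) to obtain

$$\limsup P(Z_n\ge y)\le P(Z\ge y).$$

The same argument with $(-c,-y)$ gives $\limsup P(Z_n\le y)\le P(Z\le y)$. Thus $Z_n\xrightarrow{d}Z$ for all small $c$, and by scaling for all $c$. The Cramér–Wold device gives

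$$n^{-1/2}\sum U_ih_i(\hat\theta)\xrightarrow{d}N(0,\sigma^2\Sigma).$$

By Lemma A.1 and $|\hat a|=O_p(\delta)$, the left side equals $(\Sigma+o_p(1))\sqrt n(\hat\beta-\beta_0)+O_p(\eta)$. This proves (3.5). ∎

*Proof of Theorem 4.1.* Before rescaling, Conditions 4 and 5 and (3.2) hold with $b=2F'(0)$ and $E\Psi^2(e)=4\tau(1-\tau)$. Condition (4.1) was used only in the last line of the proof of Lemma A.3. It therefore suffices to show that the last two sums in (A.7) are $O(\eta)$.

The matrix $n^{-1}\sum|U_i|\pi(T_i)\pi(T_i)^\top$ has variance $O(\eta^2)$. Its mean has bounded eigenvalues because $E(|X|\mid T)$ is bounded. Also, $n^{-1}\sum|U_i|^3\le C$ with probability tending to one. We may thus require of a good design that $\sum|U_i|(z_i^\top\theta)^2\le Cn|\theta|^2$ for all $\theta$. This gives $\sum|w_i|f_i^2\le C\eta$.

Fix $0<\alpha<\min\{\tau,1-\tau,1/4\}$, so that $F^{-1}(\alpha)<0<F^{-1}(1-\alpha)$. For $i\in I$, every candidate fitted value in (A.4) is $O(\eta)$. Moving $V_i$ within $(0,\alpha]$, or within $[1-\alpha,1)$, therefore changes $\Phi$ only by a constant. Hence $f_i^-\le f_i\le f_i^+$ for every value of $V_i$.

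It follows that the term $C\alpha\omega$ drops out of (A.11), that $E_i|\xi_i|\le CH_i$ by (A.8), and that $H_i\le\Delta_i+|f_i|$. Since $\Psi$ is bounded, (A.6) and (A.9) give $|D-D^{(i)}|\le C(|w_i|+\Delta_i^{1/2})$. The last two sums in (A.7) are thus at most

$$C\sum_{i\in I}|w_i|E\big(\Delta_i+H_i^2+|w_i|H_i\big)\le C\sum_{i\in I}|w_i|E\big(\Delta_i+f_i^2\big)+C\eta\le C\eta,$$

by (A.10). ∎
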